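# Relative-Error Learning of Short-Range Correlated 1D Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local tomography determines the Choi state of a one-dimensional channel in trace norm whenever its conditional mutual information (CMI) decays exponentially. At a fixed error rate per qubit, however, the process fidelity and the purity are typically exponentially small, so this guarantee does not resolve them. We ask when local data determine such quantities to relative error. Suppose that both the CMI and the mutual information decay exponentially across intervals, with length $\xi$. We prove that polynomially many shots then yield one matrix product operator that remains accurate after post-selection on any product of sufficiently likely local events, however unlikely they are jointly. If the channel implements a known shallow circuit with an error rate below a small constant times $1/\xi$, this gives the process fidelity, the purity, and all Pauli fidelities to relative error. The order of this threshold is optimal, and neither decay assumption can be dropped at any positive error rate. CMI decay alone suffices for the fidelity of weak unitary errors and of weak Pauli noise, but fails for a mixture of two product unitaries.

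## I. Introduction

A layer of gates on $n$ qubits, each with error rate $p$, typically runs without a fault with probability about $e^{-pn}$. Once $n$ exceeds $1/p$, the useful information in a global benchmark lies in its exponent. The same is true of the purity of the Choi state and of the Pauli fidelities that are inverted in error mitigation. These numbers are needed to relative error.

Liu and Wild [1] recently showed how to reconstruct a one-dimensional channel from small windows, assuming that the conditional mutual information (CMI) of its Choi state decays exponentially. They benchmark the method on the process fidelity, the purity, and the low-weight entries of the process matrix. Their theorem bounds an additive error, so it requires exponentially many samples to resolve these quantities in a large system. Does the Markov structure of the Choi state determine them to relative error?

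We show that it does, provided that ordinary correlations also decay and that errors are rare on the scale of the decay length $\xi$. This follows from a statement that holds at any noise strength: a reconstruction assembled in parallel from local windows remains accurate after post-selection on extensively many local events, as long as each is sufficiently likely (Theorem 1). For weakly noisy Clifford layers, the same analysis gives the process fidelity from a nearly optimal number of shots (Theorem 4).

Each hypothesis is needed. Exponentially many uses of the channel are required if the error rate exceeds $1/\xi$, or if either decay assumption is removed (Theorem 5). For Pauli noise, the fidelity is determined under CMI decay alone, and we locate the threshold exactly (Proposition 6).

The closest earlier work is that of Vermersch *et al.* [2]. They observed that trace-norm tomography does not resolve the purity, and estimated it to relative error under an approximate factorization condition. That condition is known for finite-depth unitary circuits acting on product states and for a class of translation-invariant matrix product density operators [2], and for translation-invariant Gibbs states [3]. Votto *et al.* [4] use related Rényi-type assumptions for overlaps. Product formulas also underlie layer-fidelity benchmarking [5] and Markov models of Pauli noise [6]. Here factorization is derived, at weak noise, from von Neumann quantities alone. We assume no circuit model for the noise, no Hamiltonian, and no translation invariance. Relative-error expansions such as those of Refs. [7, 8] start instead from a given circuit or Hamiltonian.

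The two-layer form of our estimator is due to Brandão and Kastoryano [9]. Hu *et al.* [10] learn such circuits with a trace-norm guarantee and, like Ref. [1], fit local maps by convex optimization. Our contribution is the relative guarantee. Its proof borrows the induction on successive ratios from the Lovász local lemma [11, 12]. Other local stability properties of Markov states are studied in Refs. [13, 14].

## II. Setting

Let $\Lambda$ be a channel on a chain of $n$ qubits. Its Choi state is $J(\Lambda)=(\mathrm{id}\otimes\Lambda)(\Phi^{\otimes n})$, where $\Phi$ projects onto a Bell pair. Each site comprises an input and an output qubit. Entropies are in nats.

**Definition 1 (Short-range correlations).** Let $a\ge1$ and $\xi>0$. The channel $\Lambda$ is *short-range correlated* if, for all consecutive nonempty intervals $A,B,C$,

$$I_{J(\Lambda)}(A:C\mid B)\le a\,e^{-|B|/\xi},\tag{1}$$

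$$I_{J(\Lambda)}(A:C)\le a\,e^{-|B|/\xi}.\tag{2}$$

Condition (1) is the assumption of Ref. [1] restricted to intervals, the only case used in its proofs. For a noisy shallow circuit, the left side of (2) vanishes once $B$ is wider than the light cone. For a unitary channel, (2) follows from (1), because the two quantities coincide when $ABC$ is in a pure state.

We allow a known target $U$, a nearest-neighbor circuit of depth $d\ge0$, and work with the Choi state of the noise,

$$\rho=U_{\rm out}^\dagger\,J(\Lambda)\,U_{\rm out}.$$

The *error rate* is $p=\max_j(1-\operatorname{tr}[\Phi_j\rho])$. The process fidelity, the purity, and the Pauli fidelities are

$$F=\operatorname{tr}[\Phi^{\otimes n}\rho],\qquad \mathcal P=\operatorname{tr}\rho^2,\qquad \lambda_P=\operatorname{tr}[(P^{\mathsf T}\otimes P)\rho].$$

The process matrix $\chi$ is the matrix of $\rho$ in the product Bell basis, which is indexed by Pauli strings. A *shot* prepares a product of Pauli eigenstates, applies $\Lambda$, and measures each qubit in a Pauli basis.

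We group the qubits into $m=\lceil n/L\rceil$ consecutive *cells* of length

$$L=2d+\big\lceil \xi\ln(2a/\theta^2)\big\rceil,\qquad \theta=2^{-40}.$$

The last cell may be shorter. The constant $\theta$ is chosen for easy verification and has not been optimized.

**Definition 2 (Gentle tests).** A *test* is a product $\mathcal T=\bigotimes_i\mathcal T_i$ of maps on the cells, of one of two kinds:

- a *filter*, in which every $\mathcal T_i$ is completely positive and trace nonincreasing;
- a *product observable*, in which every $\mathcal T_i(X)=\operatorname{tr}[O_iX]$ with $\|O_i\|\le1$.

In both cases, $\operatorname{tr}\mathcal T_i(X)=\operatorname{tr}[O_iX]$ defines a contraction $O_i$. The test is *gentle* for $\rho$ if $\operatorname{Re}\operatorname{tr}[O_i\rho]\ge1-\theta^2$ for every cell $i$.

Gentleness involves only single-cell marginals. The global value $\operatorname{tr}\mathcal T(\rho)$ may be exponentially small.

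## III. Learning protocol

Fix a width $w\ge1$, measured in cells. Divide the chain into alternating patches and gaps,

$$W_1\,\Gamma_1\,W_2\,\Gamma_2\cdots\Gamma_{t-1}\,W_t .$$

Every gap has $w$ cells. Every patch has $2w$ cells, except that $2w\le|W_t|<5w$. If $m<5w$, we use a single patch. Let $X_j=W_j\Gamma_jW_{j+1}$.

The protocol prepares the patches independently and fills each gap with a locally fitted channel.

> **Algorithm 1.** Parallel reconstruction.
>
> 1. From process classical shadows, compute density matrices $\hat\rho_{W_j}$ and $\hat\rho_{X_j}$ that estimate the marginals of $\rho$.
> 2. For each $j<t$, consider the channels $\mathcal R$ that act on the last $w$ cells of $W_j$ and the first $w$ cells of $W_{j+1}$, and output these cells together with $\Gamma_j$. Choose $\hat{\mathcal R}_j$ among them to minimize, within $\theta^w$, the convex function
> $$\big\|\hat\rho_{X_j}-\mathcal R(\hat\rho_{W_j}\otimes\hat\rho_{W_{j+1}})\big\|_1 .$$
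> 3. Return $\hat\rho=\big(\bigotimes_j\hat{\mathcal R}_j\big)\big(\bigotimes_j\hat\rho_{W_j}\big)$.

The output is a density matrix and a matrix product operator (MPO) of bond dimension $2^{O(wL)}$. As in Ref. [1], its input marginal need not be exactly maximally mixed.

**Theorem 1 (Relative error bound).** *Let $\Lambda$ be short-range correlated, let $0<\varepsilon\le1/2$, and let $w\ge\frac1{10}\log_2(m/\varepsilon)$. Suppose that every estimate in step 1 has trace-norm error at most $\theta^w$. Then every gentle test satisfies $\operatorname{tr}\mathcal T(\rho)\neq0$ and*

$$\|\mathcal T(\hat\rho)-\mathcal T(\rho)\|_1\le\varepsilon\,|\operatorname{tr}\mathcal T(\rho)|.\tag{3}$$

*The same holds for $\hat\rho^{\otimes2}$ and $\rho^{\otimes2}$, with tests that act on both copies of each cell and are gentle for $\rho^{\otimes 2}$.*

For the identity filter, Eq. (3) is the usual trace-norm bound. For any gentle filter, it gives the acceptance probability to relative error $\varepsilon$ and the normalized post-selected state to trace-norm error $2\varepsilon$.

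The proof is in Appendix B. The difficulty is that a recovery error of small trace norm could be concentrated on the rare event that the test selects. We rule this out by writing the error exactly as a sum of local linear maps applied to $\rho$ itself (Lemma 9). These maps need not be positive, but their diamond norms are small and decay exponentially with their range. Distant post-selection therefore suppresses the error as strongly as it suppresses the state. This yields a local lemma for gentle tests (Lemma 10), and a hybrid argument then compares $\hat\rho$ with $\rho$ (Proposition 12).

**Corollary 2 (Sample complexity).** *For a short-range correlated channel and $\varepsilon,\delta\in(0,1/2]$, the conclusion of Theorem 1 holds for all gentle tests simultaneously, with probability at least $1-\delta$, after*

$$M=(n/\varepsilon)^{O(L)}\log(1/\delta)$$

*shots. The running time and the bond dimension obey bounds of the same form.*

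The proof is in Appendix C, together with those of Corollary 3 and Theorem 4 below.

## IV. Applications

### A. Diagnostics of weakly noisy circuits

The standard diagnostics become gentle tests when

$$p\le \frac{\theta^2}{4L}.\tag{4}$$

For fixed $a$ and $d$, and $\xi\ge1$, this is a condition of the form $p\le c/\xi$. Let $\Pi_k$ project onto the Bell basis states of Pauli weight at most $k$. Hats denote quantities computed from $\hat\rho$.

**Corollary 3.** *Assume the hypotheses of Theorem 1 and Eq. (4). Then $\hat F$, $\hat{\mathcal P}$, and all $4^n$ numbers $\hat\lambda_P$ have relative error at most $\varepsilon$. Moreover, for every $k$,*

$$\|\Pi_k(\hat\chi-\chi)\Pi_k\|_1\le e\,\varepsilon\,n^kF .$$

Since $\operatorname{tr}[\Pi_k\chi]\ge F$, the weight-resolved sums studied in Ref. [1] are also obtained to relative error at polynomial cost, for each fixed $k$.

### B. Product formulas

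For an interval of cells $I$, let $F(I)$ and $\mathcal P(I)$ be the fidelity and the purity of the marginal $\rho_I$.

**Theorem 4.** *Let $\Lambda$ be short-range correlated and satisfy Eq. (4).*

*(a) For $Z=F$ or $Z=\mathcal P$, and consecutive intervals of cells $A,B,C$, with $|B|$ counted in cells,*

$$\left|\frac{Z(ABC)\,Z(B)}{Z(AB)\,Z(BC)}-1\right|\le \frac{2^{-|B|}}{10}.\tag{5}$$

*(b) If $U$ is a Clifford circuit and $\varepsilon\le 1/2$, then $O(n^{1.03}\varepsilon^{-2.03})$ shots give $F$ to relative error $\varepsilon$ with probability at least $3/4$.*

For the purity, part (a) is the factorization condition of Refs. [2, 4] on the chain of cells. The exponents in part (b) do not depend on $\xi$. They are nearly optimal, since independent dephasing at rate $p$ already requires $\Omega(pn/\varepsilon^2)$ uses for large $n$.

### C. Limits

The following lower bounds allow adaptive protocols with arbitrary entangled inputs and measurements.

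**Theorem 5.** *Fix $a\ge1$, $\xi>0$, and $0<p<1$, and let $U$ be the identity. Among channels of error rate at most $p$, estimating any of the following within a factor of 2, with probability $2/3$, requires $e^{\Omega(n)}$ uses:*

*(a) $F$, for Pauli channels satisfying (1) and (2), if $p>1-e^{-1/\xi}$;*

*(b) $\mathcal P$, for Pauli channels satisfying (1);*

*(c) $F$, for mixtures of two product unitaries satisfying (1);*

*(d) $F$, for Pauli channels satisfying (2).*

Part (c) also explains why Algorithm 1 works in parallel. Its proof gives a product Choi state and an exact Markov chain that are exponentially close, although their fidelities differ by an exponential factor. The marginals of the chain are thus excellent estimates for the product state. Given these estimates and a sufficient width, the sequential algorithm of Ref. [1] returns the chain, and hence the wrong exponent.

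Coherence is essential in part (c), as the next result shows. In it, intervals consist of qubits.

**Proposition 6.** *For $0<\gamma<1/\xi$ there is a constant $k_0=k_0(a,\xi,\gamma)$ with the following property. Let $U$ be the identity, and let $\Lambda$ be a Pauli channel satisfying (1) and*

$$F([j-k,j])\ge e^{-\gamma}F([j-k,j-1])\quad\text{for all } j \text{ and } 0\le k\le \min(k_0,j-1).$$

*Then $\mathrm{poly}(n/\varepsilon)$ shots give $F$ to relative error $\varepsilon$ with probability $2/3$. For $\gamma>1/\xi$, no such $k_0$ exists.*

The displayed hypothesis involves only windows of constant size, and it holds at any sufficiently small error rate. Both results are proved in Appendix D.

## V. Discussion and outlook

For short-range correlated channels in one dimension, local data determine exponentially small global diagnostics up to an error rate of order $1/\xi$. The restriction to one dimension matters. On a square lattice, distances are $O(\sqrt n)$, so an admixture of the identity channel with weight $e^{-pn/2}$ is compatible with any exponential decay in the distance. The proof of Theorem 5(a) then applies at every $p>0$.

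Our constants are far too conservative for experimental use. Equation (4) identifies only the order of the threshold, and its sharp value for general noise is open. The exponent in Corollary 2 also depends on $a$, unlike that of Ref. [1]. Finally, the example in Theorem 5(c) satisfies (1) for intervals, and we make no claim that it does so for arbitrary ordered subsets. We do not know whether that stronger assumption alone determines the fidelity at weak noise. It does not determine the purity, because the example in Theorem 5(b) satisfies it.

## Appendix A: Definitions and notation

In Appendices A–C, intervals and their lengths refer to cells unless stated otherwise. We write $O_I=\bigotimes_{i\in I}O_i$ and $\mathcal T_I=\bigotimes_{i\in I}\mathcal T_i$, and we suppress identity factors.

The diamond norm satisfies $\|(\mathcal L\otimes\mathrm{id})X\|_1\le\|\mathcal L\|_\diamond\|X\|_1$ for every operator $X$. Channels and the maps $\mathcal T_i$ have diamond norm at most 1.

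We use strong subadditivity and Pinsker's inequality,

$$\|\rho_{AC}-\rho_A\otimes\rho_C\|_1\le\sqrt{2I(A:C)}.$$

We also use the Fawzi–Renner theorem [15]: every finite-dimensional state $\rho_{ABC}$ admits a channel $\mathcal R_{B\to BC}$ with

$$\|\rho_{ABC}-\mathcal R(\rho_{AB})\|_1\le2\sqrt{I(A:C\mid B)}.\tag{A1}$$

Call a state on a chain of cells *admissible* if $I(A:C\mid B)$ and $I(A:C)$ are at most $\theta^{2|B|}$ for all consecutive nonempty intervals. Marginals on intervals and mirror images of admissible states are admissible.

**Lemma 7.** *If $\Lambda$ is short-range correlated, then $\rho$ and $\rho^{\otimes2}$ are admissible.*

*Proof.* By monotonicity, we may assume that $ABC$ is the whole chain. Let $A'$ and $C'$ extend $A$ and $C$ by $d$ qubits into $B$. Collecting the gates in the backward light cones of $A$ and $C$ gives $U^\dagger=V_BV_{A'}V_{C'}$, with the indicated supports.

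The unitary $V_B$ changes neither information quantity. Moving qubits from $B$ into $A'$ or $C'$ cannot decrease either of them, after which $V_{A'}$ and $V_{C'}$ have no effect. Both quantities are therefore at most

$$ae^{-(L|B|-2d)/\xi}\le a(\theta^2/2a)^{|B|}\le\tfrac12\theta^{2|B|}.$$

They double for two copies. ∎

## Appendix B: Proof of Theorem 1

In this appendix, $\rho$ is any admissible state on $m$ cells. The dimensions of the cells play no role. We begin with a standard gluing argument [9].

**Lemma 8 (Gluing).** *Let $A,B,\Gamma,B',C$ be consecutive intervals with $|B|=|\Gamma|=|B'|=g\ge1$. There is a channel $\mathcal R_{BB'\to B\Gamma B'}$ with*

$$\|\rho_{AB\Gamma B'C}-\mathcal R(\rho_{AB}\otimes\rho_{B'C})\|_1\le5\theta^g .$$

*Proof.* By the chain rule and strong subadditivity,

$$I(\Gamma:AC\mid BB')\le I(A:\Gamma B'\mid B)+I(AB\Gamma:C\mid B')\le2\theta^{2g}.$$

By (A1), $\Gamma$ can be recovered from $\rho_{ABB'C}$ with error $2\sqrt2\,\theta^g$. By Pinsker's inequality, replacing this state by $\rho_{AB}\otimes\rho_{B'C}$ costs at most $\sqrt2\,\theta^g$. ∎

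The next lemma is the central step. It replaces a map that is small on $\rho$ by maps that are small on every input.

**Lemma 9 (Localization).** *Let $\mathcal L$ be a linear map from the cells $(i,m]$ to any output system, with $\|\mathcal L\|_\diamond\le2$, and let $E=\mathcal L(\rho)$. For every integer $g\ge1$ there is a finite decomposition*

$$E=\sum_{k\ge1}\mathcal D_k(\rho),$$

*in which $\mathcal D_k$ acts as the identity on the cells up to $i-\ell_k$, where $\ell_k=3g(2^k-1)$, and*

$$\|\mathcal D_1\|_\diamond\le\|E\|_1,\qquad\|\mathcal D_k\|_\diamond\le30\,\theta^{g2^{k-2}}\quad(k\ge2).$$

*Proof.* We construct the maps recursively. Put

$$\mathcal L_k=\mathcal L-\sum_{j\le k}\mathcal D_j,\qquad E_k=\mathcal L_k(\rho).$$

The map $\mathcal L_k$ acts only on $C=(i-\ell_k,m]$, with $\ell_0=0$.

If $\ell_{k+1}\ge i$, set $\mathcal D_{k+1}(X)=\operatorname{tr}(X)E_k$. Then $E_{k+1}=0$ and the construction ends.

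Otherwise, write the chain as $AB\Gamma B'C$ with $|B|=|\Gamma|=|B'|=g2^k$. Take $\mathcal R$ from Lemma 8 and define

$$\mathcal D_{k+1}(X)=\mathcal R\big(\operatorname{tr}_{\Gamma B'C}X\otimes\operatorname{tr}_{AB\Gamma}E_k\big).$$

This map acts as the identity on $A=[1,i-\ell_{k+1}]$. In both cases, $\|\mathcal D_{k+1}\|_\diamond\le\|E_k\|_1$.

We have $\operatorname{tr}_{AB\Gamma}E_k=\mathcal L_k(\rho_{B'C})$, and $\mathcal R$ commutes with $\mathcal L_k$ because their supports are disjoint. Hence

$$E_{k+1}=\mathcal L_k\big(\rho-\mathcal R(\rho_{AB}\otimes\rho_{B'C})\big),\qquad\|E_{k+1}\|_1\le5\theta^{g2^k}\|\mathcal L_k\|_\diamond .$$

Inductively, $\|\mathcal L_k\|_\diamond\le2+2+30\sum_{j\ge0}\theta^{2^j}\le6$, which gives the stated bounds. ∎

We now apply this decomposition to a gentle test, one cell at a time. Write $Z(I)=\operatorname{tr}[O_I\rho]$, with $Z(\emptyset)=1$.

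**Lemma 10 (Local lemma).** *Every gentle test has the following properties.*

*(i) For every interval $I$, $Z(I)\ne0$. Adding one cell at either end of $I$ multiplies $Z(I)$ by a number within $1/100$ of 1.*

*(ii) Equation (5) holds for $Z$, including when $B$ is empty.*

*(iii) For every interval $I$, $\|\mathcal T_I(\rho)\|_1\le3|Z(I)|$.*

*Proof.* We first derive a recursion. The Cauchy–Schwarz inequality gives

$$\|(\mathbb 1-O_i)\rho\|_1\le\sqrt{2-2\operatorname{Re}\operatorname{tr}[O_i\rho]}\le\sqrt2\,\theta.\tag{B1}$$

Let $\tau_i=\operatorname{tr}_i[O_i\rho_{[i,m]}]$ and

$$E^{(i)}=\operatorname{tr}_i[O_i\rho]-\rho_{[1,i-1]}\otimes\tau_i.\tag{B2}$$

Replacing $O_i$ by $\mathbb 1$ in both terms costs at most $2\sqrt2\,\theta$. Pinsker's inequality bounds what remains by $\sqrt2\,\theta$. Thus $\|E^{(i)}\|_1\le5\theta$.

The operator $E^{(i)}$ is the image of $\rho$ under the map $X\mapsto\operatorname{tr}_i[O_iX]-\operatorname{tr}(X)\tau_i$ on the cells $[i,m]$, whose diamond norm is at most 2. Lemma 9 with $g=1$ gives

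$$E^{(i)}=\sum_k\mathcal D_{i,k}(\rho).$$

Here $\mathcal D_{i,k}$ depends only on $\rho$ and $O_i$. It acts trivially on the cells up to $i-b_k$ and has diamond norm at most $\beta_k$, where

$$b_k=3\cdot2^k-2,\qquad\beta_1=5\theta,\qquad\beta_k=30\,\theta^{2^{k-2}}\quad(k\ge2).$$

These numbers satisfy

$$\Sigma:=\sum_k\beta_k4^{b_k}\le1280\,\theta+30\sum_{j\ge0}(2^{24}\theta)^{2^j}<10^{-3}.$$

Define

$$\sigma_i=\operatorname{tr}_{[1,i]}[O_{[1,i]}\rho],\qquad Z_i=\operatorname{tr}\sigma_i,\qquad s_i=\frac{\sigma_i}{Z_{i-1}},\qquad r_i=\operatorname{tr}s_i=\frac{Z_i}{Z_{i-1}}.$$

For $i\le0$, set $\sigma_i=s_i=\rho$ and $Z_i=r_i=1$. Contracting (B2) with $O_{[1,i-1]}$ and dividing by $Z_{i-1}$ gives

$$s_i=\tau_i+\sum_k\frac{\mathcal K_{i,k}(s_{i-b_k})}{r_{i-b_k}\cdots r_{i-1}}.\tag{B3}$$

The map $\mathcal K_{i,k}$ is $\mathcal D_{i,k}$ followed by contraction with the $O_j$ for $i-b_k<j<i$. Its diamond norm is at most $\beta_k$.

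*Part (i).* Suppose that $\|s_j\|_1\le2$ and $|r_j|\ge1/2$ for all $j<i$. Then $Z_{i-1}\neq0$, and (B3) gives $\|s_i-\tau_i\|_1\le2\Sigma$. Together with $\|\tau_i\|_1\le1$ and (B1), this yields

$$\|s_i\|_1\le1.002,\qquad|r_i-1|\le1/100,\qquad\|\sigma_i\|_1\le2|Z_i|,\tag{B4}$$

which closes the induction. Replacing some of the $O_j$ by $\mathbb 1$ preserves gentleness, so (i) follows for the right end of any interval. Reflecting the chain gives the left end.

*Part (ii).* Let two gentle families $O$ and $O'$ agree on all cells beyond $l$, and put $\Delta_j=\|s_j-s_j'\|_1$. We show by induction that $\Delta_j\le4\cdot2^{l-j}$. For $j\le l$, this follows from (B4).

For $i>l$, we have $\tau_i=\tau_i'$. Compare the $k$th terms of the two recursions, writing $b=b_k$.

If $i-b\ge l$, the two maps $\mathcal K_{i,k}$ coincide. Since $|r_j^{-1}-r_j'^{-1}|\le4\Delta_j$, the terms differ by at most

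$$\beta_k\Big(2^b\Delta_{i-b}+2^{b+2}\sum_{j=i-b}^{i-1}\Delta_j\Big)\le36\,\beta_k4^b\,2^{l-i}.$$

If $i-b<l$, we bound the terms separately. They differ by at most $4\beta_k2^b\le4\beta_k4^b2^{l-i}$.

Thus $\Delta_i\le36\Sigma\,2^{l-i}$. This closes the induction and shows that $|r_i/r_i'-1|\le2^{l-i}/20$ for $i>l$.

Now let $O$ be the given family restricted to $ABC$, let $O'$ be its restriction to $BC$, and let $l=\max A$. The ratio in (5) equals $\prod_{i\in C}r_i/r_i'$. It differs from 1 by at most $\exp(2^{-|B|}/20)-1\le2^{-|B|}/10$.

*Part (iii).* For a filter, positivity gives $\|\mathcal T_I(\rho)\|_1=Z(I)$.

For a product observable, let $I=(l,i]$ and $\nu_i=\|\mathcal T_{(l,i]}(\rho)\|_1$, with $\nu_j=1$ for $j\le l$. Applying $\mathcal T_{(l,i-1]}$ to (B2) gives

$$\nu_i\le\|\mathcal T_{(l,i-1]}(\rho_{[1,i-1]})\|_1+\sum_k\beta_k\nu_{i-b_k}.$$

By (B4) for the mirror image of $\rho_{[1,i-1]}$, the first term is at most $2|Z((l,i-1])|\le2.03|Z(I)|$. By induction on $i$ and part (i), $\nu_{i-b_k}\le3\cdot2^{b_k}|Z(I)|$. Hence $\nu_i\le(2.03+3\Sigma)|Z(I)|\le3|Z(I)|$. ∎

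We turn to the output of Algorithm 1. For $u\le j$, let $\rho^{u,j}$ be the true marginal on $W_u\Gamma_u\cdots W_j$. Define the stitching errors

$$E^{u,u}=\rho_{W_u}-\hat\rho_{W_u},\qquad E^{u,j}=\rho^{u,j}-\hat{\mathcal R}_{j-1}(\rho^{u,j-1}\otimes\hat\rho_{W_j})\quad(j>u).$$

**Lemma 11.** *If all local estimates have error at most $\theta^w$, then $\|E^{u,j}\|_1\le15\theta^w$.*

*Proof.* The case $u=j$ holds by assumption. By Lemma 8, the optimal cost in step 2 is at most $8\theta^w$, so $\hat{\mathcal R}_j$ achieves $9\theta^w$. Therefore

$$\|\rho_{X_j}-\hat{\mathcal R}_j(\rho_{W_j}\otimes\hat\rho_{W_{j+1}})\|_1\le11\theta^w.$$

By (A1), a channel $\mathcal S$ on the first $w$ cells of $W_j$ recovers all cells to their left, with $\|\rho^{1,j+1}-\mathcal S(\rho_{X_j})\|_1\le2\theta^w$. A partial trace gives $\|\rho^{1,j}-\mathcal S(\rho_{W_j})\|_1\le2\theta^w$.

The channels $\mathcal S$ and $\hat{\mathcal R}_j$ commute, so the triangle inequality yields $\|E^{1,j+1}\|_1\le15\theta^w$. For $u\le j$, the operator $E^{u,j+1}$ is a partial trace of $E^{1,j+1}$. ∎

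**Proposition 12.** *Suppose that $\|E^{u,j}\|_1\le30\theta^w$ for all $u\le j$, and that $t2^{-10w}\le1$. Then every gentle test satisfies*

$$\|\mathcal T(\rho-\hat\rho)\|_1\le t2^{-10w}|Z([1,m])|.$$

*Proof.* Let $Y_j$ be the $3w$ output cells of $\hat{\mathcal R}_j$, and let $Q_j$ be the cells to the right of $Y_j$. Set $Q_0=[1,m]$ and $Q_t=\emptyset$. Let $\hat\rho^u$ be the state obtained in step 3 from the patches $W_u,\dots,W_t$ alone.

We prove by downward induction on $u$ that

$$\|\mathcal T_{Q_{u-1}}(\rho^{u,t}-\hat\rho^u)\|_1\le t2^{-10w}|Z(Q_{u-1})|.\tag{B5}$$

The case $u=1$ is the claim.

The fitted channels have disjoint supports, so telescoping gives

$$\rho^{u,t}-\hat\rho^u=\sum_{j=u}^t\hat{\mathcal R}_j(E^{u,j}\otimes\hat\rho^{j+1}),$$

where the term $j=t$ means $E^{u,t}$.

Fix $j$. Let $I$ be the part of $Q_{u-1}$ to the left of $Y_{j-1}$, with $I=\emptyset$ if $j=u$. The tests outside $I\cup Q_j$ are contractions. So is $\hat{\mathcal R}_j$, which acts outside $I\cup Q_j$. The $j$th term thus contributes at most

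$$\|\mathcal T_I(E^{u,j})\|_1\,\|\mathcal T_{Q_j}(\hat\rho^{j+1})\|_1 .$$

By the induction hypothesis and Lemma 10(iii), the second factor is at most $4|Z(Q_j)|$. For $j=t$, it is 1.

For $j>u$, the operator $E^{u,j}$ is the image of $\rho^{u,j}$ under a difference of two channels, both of which act trivially to the left of $Y_{j-1}$. Apply Lemma 9 to $\rho^{u,j}$ with $g=w$. Let $I_k$ be $I$ without its last $\ell_k$ cells, so that $\mathcal T_{I_k}$ commutes with $\mathcal D_k$. Parts (i) and (iii) of Lemma 10 give

$$\begin{aligned}\|\mathcal T_I(E^{u,j})\|_1&\le\sum_k\|\mathcal D_k\|_\diamond\|\mathcal T_{I_k}(\rho)\|_1\le3|Z(I)|\sum_k2^{\ell_k}\|\mathcal D_k\|_\diamond\\&\le90|Z(I)|\Big[(2^3\theta)^w+\sum_{k\ge0}(2^{12}\theta)^{w2^k}\Big]\le120\cdot2^{-28w}|Z(I)|.\end{aligned}$$

The final bound also holds for $j=u$, directly from the hypothesis.

At most $7w$ cells of $Q_{u-1}$ lie outside $I\cup Q_j$. Parts (i) and (ii) of Lemma 10 therefore give

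$$|Z(I)Z(Q_j)|\le2^{7w+1}|Z(Q_{u-1})|.$$

Each term contributes at most $960\cdot2^{-21w}|Z(Q_{u-1})|\le2^{-10w}|Z(Q_{u-1})|$. Summing over $j$ proves (B5). ∎

*Proof of Theorem 1.* We have $t2^{-10w}\le m2^{-10w}\le\varepsilon$. The statement for one copy follows from Lemmas 7, 10, and 11 and Proposition 12.

The state $\hat\rho^{\otimes2}$ has the same two-layer form, with patches $\hat\rho_{W_j}^{\otimes2}$ and channels $\hat{\mathcal R}_j^{\otimes2}$. For states $x$ and $y$, we have $\|x^{\otimes2}-y^{\otimes2}\|_1\le2\|x-y\|_1$. The stitching errors for two copies are thus at most $30\theta^w$, and Proposition 12 applies again. ∎

## Appendix C: Sample complexity and diagnostics

### 1. Proof of Corollary 2

Process classical shadows estimate all Choi marginals on at most $k$ qubits to trace-norm error $\eta$, with probability $1-\delta$, from $2^{O(k)}\eta^{-2}\log(n/\delta)$ shots [16]. Replacing an estimate by a nearest density matrix at most doubles its error.

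A marginal of $\rho$ is the image, under a known channel, of the marginal of $J(\Lambda)$ on a window enlarged by $d$ qubits on each side. It therefore suffices to take

$$w=\big\lceil\tfrac1{10}\log_2(m/\varepsilon)\big\rceil,\qquad k=8wL+2d,\qquad\eta=\theta^w/2.$$

Step 2 consists of at most $m$ semidefinite programs of size $2^{O(wL)}$. ∎

### 2. Proof of Corollary 3

Let $\Phi_i$ project onto the Bell pairs of cell $i$. A Hermitian contraction that fixes this vector satisfies $O_i\ge2\Phi_i-\mathbb 1$. By the union bound, its expectation is at least $1-2Lp$, or $1-4Lp$ on two copies. It is thus gentle under Eq. (4). This covers $\Phi_i$, the factors of $P^{\mathsf T}\otimes P$, and the swap of the two copies of a cell. Theorem 1 gives the first claim.

For the second claim, use the gentle filter $X\mapsto KXK$ with

$$K=\bigotimes_{j=1}^n\big[\Phi_j+n^{-1/2}(\mathbb 1-\Phi_j)\big],$$

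where $j$ runs over qubits. Since $\|\Pi_kK^{-1}\|\le n^{k/2}$, it remains to show that $\operatorname{tr}[K^2\rho]\le eF$.

The operator $K^2$ is the average of the operators obtained from $\Phi^{\otimes n}$ by replacing each factor with $\mathbb 1$, independently with probability $1/n$. For any gentle test and any cell $i$, Lemma 10 gives

$$0.89\le\frac{|Z([1,m])|}{|Z([1,i-1])\,Z((i,m])|}\le1.12 .$$

The denominator does not involve $O_i$, so each replacement increases the expectation by a factor of at most 2. Hence $\operatorname{tr}[K^2\rho]\le(1+1/n)^nF\le eF$. ∎

### 3. Proof of Theorem 4

Part (a) is Lemma 10(ii), applied to $\rho$ and to $\rho^{\otimes2}$.

For part (b), let $w=\lceil\log_2(m/\varepsilon)\rceil$. Put $I_i=(i-w,i]\cap[1,m]$ and $I_i^-=I_i\setminus\{i\}$. By part (a),

$$\Big|\ln F-\sum_{i=1}^m\ln\frac{F(I_i)}{F(I_i^-)}\Big|\le\frac\varepsilon4.\tag{C1}$$

By Lemma 10(i), all these window fidelities are at least $1/\kappa$, where $\kappa=0.99^{-w}$.

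We measure them by direct fidelity estimation [17]. For a window $I$, draw a uniform Pauli string $P$ on $I$, prepare a uniformly random product eigenstate of $P$ on the chain, and measure the Pauli string $UPU^\dagger$. The product $y_I$ of the prepared and measured signs has mean $F(I)$.

Split the windows into $2(w+1)$ groups, so that within a group they are at least one cell apart. Since $L>2d$, one shot can treat a whole group, with an independent Pauli string for each window. Within a group,

$$\mathbb E[y_Iy_{I'}]=\operatorname{tr}[(\Phi_I\otimes\Phi_{I'})\rho].$$

By Pinsker's inequality, windows that are $b$ cells apart have covariance at most $\sqrt2\,\theta^b$ in absolute value.

Use $M'$ shots for each group, and let $x_I$ be the relative error of the empirical mean of $y_I$. With the signs of (C1),

$$\mathbb E\Big(\sum_I\pm x_I\Big)^2=O(m\kappa^2/M'),\qquad\mathbb E\sum_Ix_I^2\le2m\kappa^2/M'.$$

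For a suitable $M'=O(m\kappa^2/\varepsilon^2)$, both $|\sum_I\pm x_I|$ and $\sum_Ix_I^2$ are at most $\varepsilon/8$ with probability $3/4$. Since $|\ln(1+x)-x|\le x^2$ for $|x|\le1/2$, the estimate of $\ln F$ is then within $\varepsilon/2$.

The total number of shots is $O(wm\kappa^2/\varepsilon^2)$. This is $O(n^{1.03}\varepsilon^{-2.03})$, because $2\log_2(1/0.99)<0.03$. ∎

For the lower bound quoted after the theorem, compare independent $Z$ errors at rates $p$ and $p-10\varepsilon/n$. Their fidelities differ by a factor of at least $1+10\varepsilon$. Any protocol with $M$ uses can be simulated from $nM$ error bits, whose relative entropy between the two cases is $O(M\varepsilon^2/(pn))$. Hence $M=\Omega(pn/\varepsilon^2)$.

## Appendix D: Lower bounds and Pauli noise

In this appendix, lengths are counted in qubits.

### 1. Proof of Theorem 5

In each case we give two channels in the stated class, with $\|\Lambda_0-\Lambda_1\|_\diamond\le2\mu$ and $\mu=e^{-\Omega(n)}$. For large $n$, the target quantity differs between them by more than a factor of 4. With $M$ uses, the output distributions of any protocol differ by at most $M\mu$ in total variation. An estimator therefore needs $M\ge1/(3\mu)$.

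The first three examples are mixtures of two product states, with weights $1-\mu$ and $\mu$. If $X$ is the classical label of the component, then

$$I(A:C\mid B)\le I(AX:C\mid B)=I(X:C\mid B)\le S(X\mid B)\le H_2(\mu),\tag{D1}$$

where $H_2$ is the binary entropy. Likewise, $I(A:C)\le H_2(\mu)$. The CMI vanishes if the two components are orthogonal on $B$.

Let $\mathcal Z_q$ denote independent $Z$ errors at rate $q$. In cases (b)–(d), set $q=p/2$, so that the error rates are at most $p$ for large $n$.

*(a)* Take $\Lambda_0=\mathcal Z_p$ and $\Lambda_1=(1-\mu)\mathcal Z_p+\mu\,\mathrm{id}$, where

$$\mu=e^{-\gamma'n},\qquad 1/\xi<\gamma'<-\ln(1-p).$$

For large $n$, we have $H_2(\mu)\le e^{-n/\xi}$, so (1) and (2) hold. The fidelities are $(1-p)^n$ and at least $\mu$.

*(b)* Take $\Lambda_0=\mathcal Z_q$, whose purity is $v^n$ with $v=q^2+(1-q)^2$. Let $\Lambda_1$ instead apply a bit flip to every qubit with probability $\mu=v^{n/4}$, and apply $\Lambda_0$ otherwise. The components are orthogonal on every site, so the CMI vanishes for every nonempty $B$. The purity of $\Lambda_1$ is at least $\mu^2=v^{n/2}$.

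*(c)* Let $u=e^{i\phi Z}$ with $\sin^2\phi=q$. Let $\Lambda_0$ apply $u^{\otimes n}$, so that its fidelity is $(1-q)^n$.

Choose a constant $g$ with $q^{1/g}\ge(1-q)^{1/3}$. Let $V$ apply $Zu$ to the qubits $g,2g,\dots$ and act trivially elsewhere. Its fidelity is $q^{\lfloor n/g\rfloor}\ge(1-q)^{n/3}$.

Let $\Lambda_1$ apply $V$ with probability $\mu=(1-q)^{n/3}$, and $u^{\otimes n}$ otherwise. Its fidelity is at least $(1-q)^{2n/3}$. The Choi states of $u$ and $Zu$ are orthogonal, so the CMI vanishes for $|B|\ge g$. For $|B|<g$ and large $n$, Eq. (D1) gives (1).

*(d)* Take $\Lambda_0=\mathcal Z_q$, with error distribution $P_0$ on $\{0,1\}^n$. Choose a constant $g$ with $f=(1-q)^g\le1/4$. Let $\pi$ be the error distribution of a block of $g$ qubits, and define

$$h(0)=f,\qquad h(x)=-\frac{f\,\pi(x)}{1-f}\quad(x\ne0).$$

Then $|h|\le\pi$, $\sum_xh(x)=0$, and $\|h\|_1\le1/2$.

With $t=\lfloor n/g\rfloor$, let $\Lambda_1$ have the error distribution

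$$P_1=P_0-h^{\otimes t}\otimes P_0^{\rm rest},$$

where the last factor covers the leftover qubits. This is a probability distribution, with $P_1(0)=0$ and $\|P_1-P_0\|_1\le2^{-t}$. Thus $\Lambda_1$ has zero fidelity and is exponentially close to $\Lambda_0$.

Summing over any whole block removes the perturbation. The error rates are therefore unchanged for $t\ge2$, and $I(A:C)=0$ for $|B|\ge2g$. For shorter $B$, we use that $P_0$ is a product distribution:

$$I(A:C)\le D(P_1\|P_0)\le\sum_x\frac{(P_1(x)-P_0(x))^2}{P_0(x)}\le2^{-t}.$$

This gives (2) for large $n$. ∎

### 2. Proof of Proposition 6

The Choi state is diagonal in the product Bell basis, so its CMI is that of the classical error string. Let

$$r_{j,k}=\frac{F([j-k,j])}{F([j-k,j-1])}$$

be the probability of no error at $j$, given no error on the preceding $k$ qubits. Fix $\gamma<\gamma'<1/\xi$, and choose $k_0\ge1$ such that

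$$\sum_{k\ge k_0}\epsilon_k\le e^{-\gamma}-e^{-\gamma'},\qquad\epsilon_k=\sqrt{a\,e^{\gamma'(k+1)-k/\xi}} .$$

We show by induction on $k$ that $r_{j,k}\ge e^{-\gamma'}$ for all $j>k$. For $k\le k_0$, this follows from the hypothesis.

Suppose that it holds up to some $k\ge k_0$. Then every interval of $k+1$ qubits has fidelity at least $e^{-\gamma'(k+1)}$. Take $A=\{j-k-1\}$, $B=[j-k,j-1]$, and $C=\{j\}$ in the identity

$$I(A:C\mid B)=\sum_{x_A,x_B}P(x_A,x_B)\,D(P_{C|x_Ax_B}\|P_{C|x_B}).$$

Keeping only the error-free term and applying Pinsker's inequality gives

$$2e^{-\gamma'(k+1)}(r_{j,k+1}-r_{j,k})^2\le ae^{-k/\xi}.$$

Hence $|r_{j,k+1}-r_{j,k}|\le\epsilon_k$. Summing these increments from $k_0$ gives $r_{j,k+1}\ge e^{-\gamma'}$, which completes the induction.

The $\epsilon_k$ decay geometrically. In the product $F=\prod_jr_{j,j-1}$, we may therefore truncate each conditioning window to $O(\log(n/\varepsilon))$ qubits, with total relative error at most $\varepsilon/3$. The remaining window fidelities are at least inverse polynomial in $n/\varepsilon$. Process classical shadows estimate them to relative error $O(\varepsilon/n)$ with polynomially many shots.

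For $\gamma>1/\xi$, take the two channels from Theorem 5(a) with $1-p=e^{-\gamma}$. Both satisfy $r_{j,k}\ge e^{-\gamma}$ for all $j$ and $k$, so no choice of $k_0$ suffices. ∎
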